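\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\logit}{logit}

\title{Sharp Overfitting Bounds for Gibbs Posteriors\\of Martingales and Independent Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how much a Gibbs posterior can overfit. Seldin et al.\ (2011) bounded its generalization gap, and its KL-divergence from the distribution-dependent Gibbs prior, for martingale samples. For $t$ rounds, inverse temperature $\gamma$, and confidence $1-\delta$, their bound on the gap is essentially $\gamma/(2t)+\sqrt{\ln(1/\delta)/(2t)}$, the same as the known bound for i.i.d.\ samples. We construct martingale samples that asymptotically attain both bounds, constants included, although every single hypothesis sees independent fair coins. For independent samples we show that both bounds can be improved and find their exact replacements. In particular, $\gamma/(2t)$ becomes $\gamma/(4t)$. The improvement comes from a new inequality with no complexity term: a hypothesis drawn from the Gibbs posterior satisfies Hoeffding's $kl$ inequality with the log-odds of its mean shifted by $\gamma/t$. When $\gamma/t$ is a constant above one, the two settings differ qualitatively. Only for martingales can the empirical reward tend to one while the expected reward does not.
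\end{abstract}

\section{Introduction}

PAC-Bayesian bounds \citep{McA98,See02} charge a posterior for its KL-divergence from a prior. For the Gibbs posterior, which weights hypotheses exponentially by their empirical rewards, this charge can be made independent of the hypothesis class. The prior that achieves this weights hypotheses in the same way by their expected rewards \citep{Cat07,LLST10}. \citet{SLS11} carried this argument from i.i.d.\ samples to martingales. Their Lemma 11 bounds the generalization gap of the Gibbs posterior, and their Lemma 13 bounds its divergence from the Gibbs prior. For bandits with few arms the lemmas were later bypassed by a uniform prior \citep{SCA12}. Their interest lies in large families of parallel martingales, where union bounds are of no use. We ask how far the two lemmas can be improved.

The i.i.d.\ case has been studied by several methods. For rewards in $[0,1]$, sample size $t$, and inverse temperature $\gamma$, \citet{XR17} bound the expected gap by $\gamma/(2t)$. \citet{KCS19} and \citet{ABT21} give distribution-dependent analyses in expectation. Bounds in high probability were obtained from Gibbs priors \citep{LLST10,LLST13}, from differential privacy \citep{DR18}, and from stability and concentration arguments \citep{RKS20,Mau24}. Among the high-probability bounds that depend only on $t$, $\gamma$, and the confidence, we know of none with a leading term below $\gamma/(2t)$, and of no matching lower bound. The available bounds therefore make martingale samples look no harder than independent ones.

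We show that they are harder. For martingales the two lemmas are asymptotically exact. Ordinarily the Gibbs posterior prefers the many moderately lucky hypotheses to the few very lucky ones. Dependence on the past lets us remove the moderately lucky ones: as soon as a hypothesis departs from a prescribed pace, it starts copying a common coin. The rewards of each hypothesis remain i.i.d. Hence the example also limits every argument that uses only the laws of individual hypotheses.

For independent samples we need a tool that sees the joint law. We derive one from the maximum diversity theorem of \citet{LM16}. The resulting inequality takes the product form familiar from testing by betting \citep{WR24}. It expresses the idea that most hypotheses cannot be negatively correlated with each other, which in the theory of spin glasses is the positivity principle \citep{Tal03}. The matching examples are variants of the random energy model of \citet{Der81}.

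Section \ref{sec:main} states the results. Section \ref{sec:noise} proves the tool and applies it to posteriors, Section \ref{sec:mart} gives the martingale construction, Sections \ref{sec:kl} and \ref{sec:ind} treat independent samples, Section \ref{sec:lin} treats $\gamma$ proportional to $t$, and Section \ref{sec:disc} discusses what remains open.

\section{Main Results}
\label{sec:main}

Our new upper bounds rest on the following property of resampling, which we deduce from a special case of the theorem of \citet{LM16}.

\begin{lemma}
\label{lem:noise}
Let $Y=(Y_1,..,Y_t)$ have independent coordinates, each with finitely many values, and let $\alpha\in[0,1)$. Obtain $Y'$ by keeping each coordinate with probability $\alpha$ and resampling it otherwise, independently. Put $\mathsf Nf(y)=\E[f(Y')|Y=y]$. Then for any $f\geq0$ with $\E f(Y)>0$:
\[
\E\left[\frac{f(Y)}{\mathsf Nf(Y)}\right]\leq1.
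\]
\end{lemma}

Let $\HH$ be a finite set of hypotheses with positive weights $\nu(h)$. Its size enters none of the bounds. A \emph{martingale sample} is a sequence of random vectors $X_1,..,X_t\in[0,1]^{\HH}$, such that $\E[X_\tau(h)|X_1,..,X_{\tau-1}]=R(h)$ for all $\tau$ and $h$, where the $R(h)$ are constants. It is an \emph{independent sample} if the vectors are also independent. Define $\hat R(h)=\frac1t\sum_\tau X_\tau(h)$ and the gap $\Delta(h)=\hat R(h)-R(h)$. For a distribution $\pi$ over $\HH$ we write $R(\pi)$, $\hat R(\pi)$, and $\Delta(\pi)$ for the averages under $\pi$. For $\gamma>0$ the Gibbs posterior and the Gibbs prior are
\[
\rho(h)\propto\nu(h)e^{\gamma\hat R(h)},\qquad\mu(h)\propto\nu(h)e^{\gamma R(h)}.
\]
Let $kl(q\|p)$ be the KL-divergence between Bernoulli laws, and let $kl_+(q\|p)$ equal $kl(q\|p)$ for $q>p$ and zero otherwise. Throughout the paper
\[
\eta=\frac\gamma t,\qquad L=\ln\frac1\delta,\qquad x=\sqrt{\frac L{2t}}.
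\]

We recall the bounds in question. By the PAC-Bayes-$kl$ inequality for martingales (\citealp[Theorem 2]{SLS11}; for general $\HH$ see \citealp{SLC12}), with probability at least $1-\delta$, for all $\pi$:
\begin{equation}
kl(\hat R(\pi)\|R(\pi))\leq\frac{KL(\pi\|\mu)+\ln\frac{t+1}\delta}t.
\label{eq:pb}
\end{equation}
By Jensen's inequality:
\begin{equation}
KL(\rho\|\mu)=\gamma\Delta(\rho)-\ln\E_{\mu(h)}[e^{\gamma\Delta(h)}]\leq\gamma\,(\Delta(\rho)-\Delta(\mu)).
\label{eq:jensen}
\end{equation}
Put $\bar x=\sqrt{\ln((t+1)/\delta)/(2t)}$. Pinsker's inequality turns \eqref{eq:pb} and \eqref{eq:jensen} into $|\Delta(\mu)|\leq\bar x$ and $2\Delta(\rho)^2\leq\eta(\Delta(\rho)+\bar x)+2\bar x^2$. Solving the quadratic inequality gives:
\begin{equation}
\Delta(\rho)\leq\frac\eta2+\bar x,\qquad KL(\rho\|\mu)\leq\gamma\left(\frac\eta2+2\bar x\right).
\label{eq:old}
\end{equation}
These are Lemmas 11 and 13 of \citet{SLS11} at a fixed time, with their importance-weighted rewards rescaled to $[0,1]$.

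Let $G^{mart}(t,\gamma,\delta)$ be the smallest $u$, such that $\Prob(\Delta(\rho)>u)\leq\delta$ for every $\HH$, every $\nu$, and every martingale sample. Define $K^{mart}$ in the same way for $KL(\rho\|\mu)$, and define $G^{ind}$ and $K^{ind}$ by allowing only independent samples. We determine all four quantities along any sequence of parameters with
\begin{equation}
t\to\infty,\qquad\sqrt{t\ln t}=o(\gamma),\qquad\gamma=o(t),\qquad\ln2\leq L=o(t).
\label{eq:regime}
\end{equation}
In this regime $\bar x=x+o(\eta)$. We write $\sim$ when the ratio of the two sides tends to one.

\subsection{Lower Bound for Martingale Samples}

Our first theorem shows that none of the four constants in \eqref{eq:old} can be reduced.

\begin{theorem}
\label{thm:mart}
In the regime \eqref{eq:regime}:
\[
G^{mart}\sim\frac\eta2+x,\qquad K^{mart}\sim\gamma\left(\frac\eta2+2x\right).
\]
Both values are approached on the same event, by samples in which $\nu$ is uniform and $X_1(h),..,X_t(h)$ are independent fair coins for each $h$.
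\end{theorem}

\subsection{Sharp Bounds for Independent Samples}

Let $\psi_\eta$ be the map that adds $\eta$ to the log-odds:
\[
\psi_\eta(p)=\frac{pe^\eta}{1-p+pe^\eta}\quad\mbox{for }p\in[0,1],\qquad\psi_\eta(p)=1\quad\mbox{for }p>1.
\]
It is concave and non-decreasing, and $\max_p(\psi_\eta(p)-p)=\tanh(\eta/4)$.

\begin{theorem}
\label{thm:kl}
Take any independent sample and any $\gamma>0$, and let $H$ be drawn from $\rho$. For all $p\in(0,1)$ and $q\in(\psi_\eta(p),1]$:
\begin{equation}
\Prob\left(R(H)\leq p\mbox{ and }\hat R(H)\geq q\right)\leq e^{-t\,kl(q\|\psi_\eta(p))}.
\label{eq:tail}
\end{equation}
Furthermore, with probability at least $1-\delta$ over the sample:
\begin{equation}
kl_+\left(\hat R(\rho)\,\big\|\,\psi_\eta(R(\rho)+\tfrac1t)\right)\leq\frac{2\ln t+L}t.
\label{eq:avg}
\end{equation}
Conversely, for any $t$, $\gamma$, and $p$ there are i.i.d.\ samples with $R(h)=p$ for all $h$, such that the law of $t\hat R(H)$ is arbitrarily close to the binomial law with parameters $t$ and $\psi_\eta(p)$.
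\end{theorem}

For $\eta\to0$ inequality \eqref{eq:tail} becomes the bound of \citet{Hoe63} for one fixed hypothesis. The last statement shows that its exponent is optimal for every $\eta$. By Pinsker's inequality, \eqref{eq:avg} implies:
\begin{equation}
\Delta(\rho)\leq\tanh\frac\gamma{4t}+\sqrt{\frac{2\ln t+L}{2t}}+\frac1t.
\label{eq:new}
\end{equation}
The expected gap can be bounded by $\tanh(\eta/4)$ with a routine leave-one-out computation, so the contribution here is the tail. The draw of $H$ is $2\eta$-differentially private \citep{MT07}, and arguments from privacy lead to binomial comparisons with the shift $2\eta$ \citep[cf.][]{SNJ23}. The second $\eta$ accounts for the normalizing constant of $\rho$. Theorem \ref{thm:kl} removes it.

The next theorem is the counterpart of Theorem \ref{thm:mart}.

\begin{theorem}
\label{thm:ind}
In the regime \eqref{eq:regime}:
\[
G^{ind}\sim\frac\eta4+x,\qquad K^{ind}\sim\gamma\max_{0\leq r\leq1}\left\{\frac\eta4(1-r^2)+x\sqrt{2+2r}\right\}.
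\]
Both values are approached by i.i.d.\ samples.
\end{theorem}

\subsection{Comparison of Theorem \ref{thm:mart} with Theorem \ref{thm:ind}}

At a fixed confidence level martingale dependence exactly doubles both the worst gap and the worst divergence. Once $x\geq\eta$, the maximum in Theorem \ref{thm:ind} is at $r=1$ and $K^{ind}\sim2\gamma x$, so the term of order $\gamma^2/t$ disappears for independent samples. Note also that substitution of the sharp value $\gamma^2/(4t)$ of the divergence into \eqref{eq:pb} only bounds the gap by $\gamma/(\sqrt8\,t)$. Thus, the sharp value $\gamma/(4t)$ cannot be reached by inserting a better worst-case bound on $KL(\rho\|\mu)$.

\subsection{Inverse Temperature Proportional to the Sample Size}

Fix $\eta>0$ and $p\in(0,1)$ and let $\gamma=\eta t$. Call $q$ \emph{attainable} if $(R(\rho),\hat R(\rho))$ converges in probability to $(p,q)$ along some sequence of samples with $t\to\infty$.

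\begin{theorem}
\label{thm:lin}
For independent samples the largest attainable value is $\psi_\eta(p)$. For martingale samples it is the largest $q\leq1$ that satisfies $kl(q\|p)\leq\eta(q-p)$.
\end{theorem}

For independent samples $q=1$ is never attainable. For martingales it is attainable if and only if $\ln(1/p)\leq\eta(1-p)$, which holds for some $p<1$ exactly when $\eta>1$. For example, let $\gamma=t\ln4$ and let every hypothesis see fair coins. The empirical reward of $\rho$ is asymptotically at most $4/5$ if the rounds are independent, and it can tend to $1$ if they are not.

\section{Proof of Lemma \ref{lem:noise} and its Application to Posteriors}
\label{sec:noise}

We include a proof of the case of the theorem of \citet{LM16} that we need.

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Let $P_\tau$ be the law of $Y_\tau$, restricted to its support, and let $P$ be the law of $Y$. Define the matrices
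\[
M_\tau=\mathbf 1\mathbf 1^\top+\alpha\left(\mathrm{diag}(1/P_\tau)-\mathbf 1\mathbf 1^\top\right),\qquad M=M_1\otimes\dots\otimes M_t.
\]
The matrix $M$ is symmetric and has positive entries. The term in brackets is positive semidefinite by the Cauchy-Schwarz inequality. Expanding the tensor product shows that $M-\mathbf 1\mathbf 1^\top$ is positive semidefinite. Hence, $v^\top Mv\geq1$ for any probability vector $v$.

For $v_y=P(y)f(y)$ we have $Mv=\mathsf Nf$. So it suffices to show that $\Phi(v)=\sum_iv_i/(Mv)_i\leq1$ for all non-zero $v\geq0$. The function $\Phi$ is continuous and invariant under scaling, and so it attains its maximum at a probability vector $v$. Put $u_i=1/(Mv)_i$. For $j$ in the support of $v$ the derivative $\partial_j\Phi=u_j-\sum_iM_{ji}v_iu_i^2$ vanishes, which gives:
\[
u_j^2=\sum_i(u_jM_{ji}v_i)\,u_i^2.
\]
The weights $u_jM_{ji}v_i$ sum to one and are positive exactly on the support of $v$. By taking $j$ with the largest $u_j$ on the support we see that $u$ is constant there. Therefore, $\Phi(v)=1/(v^\top Mv)\leq1$.
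\end{proof}

\subsection{Application to Posteriors}

We choose $f$ so that $\mathsf Nf$ is at most the normalizing constant of a posterior.

\begin{lemma}
\label{lem:post}
Let $b_1,..,b_t$ be independent random vectors in $(0,\infty)^{\HH}$ and let $\pi(h)\propto\nu(h)\prod_\tau b_\tau(h)$. Let $\kappa>0$ and $m_\tau(h)\geq\E b_\tau(h)$ be constants and put
\[
g_\tau(h)=1+\kappa\left(1-\frac{m_\tau(h)}{b_\tau(h)}\right).
\]
If $\HH'\subseteq\HH$ is a fixed set on which all $g_\tau(h)$ are almost surely non-negative, then:
\[
\E\left[\sum_{h\in\HH'}\pi(h)\prod_{\tau=1}^tg_\tau(h)\right]\leq1.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:post}]
Assume first that each $b_\tau$ takes finitely many values. Put $a_\tau(h)=b_\tau(h)g_\tau(h)=(1+\kappa)b_\tau(h)-\kappa m_\tau(h)$ and $f=\sum_{h\in\HH'}\nu(h)\prod_\tau a_\tau(h)$. There is nothing to prove if $f$ vanishes. For $\alpha=1/(1+\kappa)$ the operator $\mathsf N$ replaces each factor $a_\tau(h)$ by
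\[
\alpha a_\tau(h)+(1-\alpha)\E a_\tau(h)=b_\tau(h)+\kappa\,(\E b_\tau(h)-m_\tau(h))\in[0,b_\tau(h)].
\]
Hence, $\mathsf Nf\leq\sum_{h\in\HH}\nu(h)\prod_\tau b_\tau(h)$ and the expectation in the lemma is at most $\E[f/\mathsf Nf]\leq1$.

In the general case replace each $b_\tau$ by its conditional expectations along an increasing sequence of finite partitions that generates $\sigma(b_\tau)$. This preserves independence, the means, and the inequalities $a_\tau(h)\geq0$. The claim follows by martingale convergence and Fatou's lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:mart} (The Lower Bound for Martingales)}
\label{sec:mart}

Our examples are built from a pair $(C,\xi)$ of Bernoulli variables with the same mean $p$ and a joint law $P$. The \emph{coin model} with $n$ hypotheses is as follows. In each round, independently of the other rounds, we draw a common coin $C_\tau$ and then draw private coins $\xi_\tau(1),..,\xi_\tau(n)$ independently from $P(\xi|C_\tau)$. We use the same letter for a law of the pair and for its $t$-fold product. For $p=\frac12$ we denote by $P_r$ the law with $P_r(\xi\neq C)=(1+r)/2$.

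The construction is summarized in the following lemma, whose proof ends this section. We write $\logit p=\ln\frac p{1-p}$.

\begin{lemma}
\label{lem:elim}
Let $P$ give positive mass to all four values of $(C,\xi)$ and let $p<q<1$. Let $Q$ be the law with $Q(\xi=1)=q$ and $Q(C|\xi)=P(C|\xi)$, and assume that $q_0=Q(C=1)\leq p$. Put
\begin{gather*}
D=q-q_0,\qquad k=kl(q\|p),\qquad k_0=kl(q_0\|p),\\
s=\logit q-\logit p,\qquad s_0=\logit p-\logit q_0,
\end{gather*}
and assume that $\epsilon=\eta D-(k-k_0)>0$. For $A>\sqrt t$ put $\Gamma=3A(\eta+s+s_0)$ and $J=(2\Gamma+1)/\epsilon$. Then there is a martingale sample with uniform $\nu$, in which the rewards of each hypothesis are i.i.d.\ Bernoulli with mean $p$, such that with probability at least $(1-t/A^2)\,e^{-tk_0-s_0A}$:
\begin{equation}
|\hat R(\rho)-q|\leq\frac{DJ+4A}t,\qquad KL(\rho\|\mu)\geq t(k-k_0)-\eta DJ-2\Gamma.
\label{eq:elim}
\end{equation}
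\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:mart}]
The upper bounds follow from \eqref{eq:old}. For the lower bounds we may pass to subsequences, so it is enough to consider two cases:
\begin{equation}
\mbox{(I)}\ \ L/\ln t\to\infty,\qquad\qquad\mbox{(II)}\ \ L=O(\ln t),\mbox{ and hence }x=o(\eta).
\label{eq:cases}
\end{equation}
Fix $\theta\in(0,1)$. Let $d_0=\theta x$ in case (I) and $d_0=0$ in case (II), and let $d=d_0+\theta\eta/2$. We apply Lemma \ref{lem:elim} to $P_r$ with $r=d_0/d$, $q=\frac12+d$, and $A=2\sqrt t$. Then $q_0=\frac12-d_0$ and $D=d+d_0$.

The function $u\mapsto kl(\frac12+u\|\frac12)$ is even and its derivative is $\logit(\frac12+u)=4u(1+O(u^2))$. Since $d\to0$, we obtain:
\[
k-k_0\sim2(d^2-d_0^2)=\theta\eta D,\qquad\epsilon\sim(1-\theta)\eta D.
\]
Each of $\eta$, $s$, and $s_0$ is $O(D)$, and $D\sqrt t\to\infty$. Hence, $\Gamma=O(D\sqrt t)=o(\gamma D)$ and $J=O(\sqrt t/\eta)=o(t)$. Also $A/t=o(d)$ and $D\leq2d$. Thus, in both cases \eqref{eq:elim} yields:
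\[
\Delta(\rho)\geq(\theta-o(1))\left(\frac\eta2+x\right),\qquad KL(\rho\|\mu)\geq(\theta^2-o(1))\,\gamma\left(\frac\eta2+2x\right).
\]
In case (II) this event has probability at least $\frac34>\delta$. In case (I) we have $tk_0+s_0A=(\theta^2+o(1))L+O(\sqrt L)$, so its probability again exceeds $\delta$ for large $t$. It remains to let $\theta\to1$.
\end{proof}

This example can be realized by importance-weighted sampling. Let two actions, $0$ and $1$, both pay one, and let $C_\tau$ be the action, played uniformly at random. Let expert $h$ recommend action $1$ if $X_\tau(h)=C_\tau$ and action $0$ otherwise. In the construction below, under $P_r$, the recommendations are independent of $C_\tau$ given the past. The importance-weighted reward of expert $h$ is then $2X_\tau(h)$.

\subsection{Proof of the Technical Lemma for Section \ref{sec:mart}}

\begin{proof}[Proof of Lemma \ref{lem:elim}]
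Take the coin model with $n$ hypotheses. Let $\sigma(h)$ be the first $j$ with $|\sum_{\tau\leq j}\xi_\tau(h)-qj|>A$, or $t$ if there is no such $j$. Define:
\[
X_\tau(h)=\left\{\begin{array}{ll}\xi_\tau(h),&\mbox{if }\tau\leq\sigma(h)\\C_\tau,&\mbox{otherwise.}\end{array}\right.
\]
The event $\{\tau\leq\sigma(h)\}$ is determined by the earlier rounds. So, given the past, $X_\tau(h)$ is Bernoulli with mean $p$. This gives a martingale sample of the required form, and $\mu$ is uniform.

Condition on $C=(C_1,..,C_t)$ and let $n\to\infty$. The fraction of hypotheses with a given trajectory $\xi\in\{0,1\}^t$ converges almost surely to $P(\xi|C)$. Both $\hat R(\rho)$ and $KL(\rho\|\mu)$ are continuous functions of these fractions. It is therefore enough to prove \eqref{eq:elim} and the probability bound in the limit, with strict inequalities. In the limit $\mu$ and $\rho$ become laws of the trajectory:
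\[
\mu(\xi)=P(\xi|C),\qquad\rho(\xi)=\frac{P(\xi|C)e^{\eta U}}Z,\qquad U=\sum_{\tau\leq\sigma}(\xi_\tau-C_\tau),
\]
where $Z=\E_P[e^{\eta U}|C]$ and we used $t\hat R=\sum_{\tau\leq t}C_\tau+U$.

Let $\mathcal E$ be the set of sequences $C$ that satisfy
\[
\max_{j\leq t}\Big|\sum_{\tau\leq j}C_\tau-q_0j\Big|\leq A\qquad\mbox{and}\qquad Q(\sigma=t|C)\geq\frac12.
\]
By Kolmogorov's maximal inequality the first condition fails with $Q$-probability at most $t/(4A^2)$, and likewise $Q(\sigma<t)\leq t/(4A^2)$. By Markov's inequality the second condition then fails with $Q$-probability at most $t/(2A^2)$. On $\mathcal E$ we have $\ln\frac{Q(C)}{P(C)}=tk_0-s_0(\sum_\tau C_\tau-q_0t)\leq tk_0+s_0A$. Hence:
\[
P(\mathcal E)\geq\left(1-\frac{3t}{4A^2}\right)e^{-tk_0-s_0A}.
\]

Fix $C\in\mathcal E$ and consider the stopped log-likelihood ratio
\[
\Lambda=\sum_{\tau\leq\sigma}\ln\frac{Q(\xi_\tau|C_\tau)}{P(\xi_\tau|C_\tau)}=\sum_{\tau\leq\sigma}\left(\ln\frac{Q(\xi_\tau)}{P(\xi_\tau)}-\ln\frac{Q(C_\tau)}{P(C_\tau)}\right).
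\]
Every trajectory satisfies $|\sum_{\tau\leq\sigma}\xi_\tau-q\sigma|\leq A+1\leq2A$. Therefore:
\begin{equation}
|U-D\sigma|\leq3A,\qquad|\Lambda-(k-k_0)\sigma|\leq2As+As_0,\qquad|\eta U-\Lambda-\epsilon\sigma|\leq\Gamma.
\label{eq:tube}
\end{equation}
Given $C$, the variables $\xi_\tau$ are independent under both laws and $\sigma$ is a stopping time. So $\E_P[\phi(\sigma)e^{\eta U}|C]=\E_Q[\phi(\sigma)e^{\eta U-\Lambda}|C]$ for any function $\phi$. By \eqref{eq:tube} this gives:
\begin{equation}
\frac12e^{\epsilon t-\Gamma}\leq Z\leq e^{\epsilon t+\Gamma},\qquad\E_\rho[e^{\epsilon(t-\sigma)}]\leq\frac{e^{\epsilon t+\Gamma}}Z\leq2e^{2\Gamma},
\label{eq:Z}
\end{equation}
where the lower bound on $Z$ uses $Q(\sigma=t|C)\geq\frac12$. By Jensen's inequality $\E_\rho[t-\sigma]\leq(2\Gamma+\ln2)/\epsilon<J$. Finally, by the definition of $\mathcal E$, \eqref{eq:tube}, and \eqref{eq:Z}:
\begin{align*}
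|t\hat R(\rho)-tq|&\leq D\,\E_\rho[t-\sigma]+4A<DJ+4A,\\
KL(\rho\|\mu)&=\eta\,\E_\rho[U]-\ln Z>\eta D(t-J)-3\eta A-\epsilon t-\Gamma\geq t(k-k_0)-\eta DJ-2\Gamma.\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem \ref{thm:kl} (The Shifted $kl$ Inequality)}
\label{sec:kl}

\begin{proof}[Proof of Theorem \ref{thm:kl}]
Write $p^*=\psi_\eta(p)$ and $m=1-p+pe^\eta$. We apply Lemma \ref{lem:post} with
\[
b_\tau(h)=e^{\eta X_\tau(h)},\qquad\HH'=\{h:R(h)\leq p\},\qquad\kappa=\frac{q-p^*}{(1-p^*)(m-1)}.
\]
Then $\pi=\rho$. On $\HH'$ we can take $m_\tau(h)=m$, by convexity of the exponential. This gives $g_\tau(h)=g(X_\tau(h))$ for the concave increasing function $g(z)=1+\kappa(1-me^{-\eta z})$. Since $(1-me^{-\eta})/(m-1)=(1-p^*)/p^*$, we have:
\[
g(0)=\frac{1-q}{1-p^*}\geq0,\qquad g(1)=\frac q{p^*}.
\]
By concavity and the inequality between arithmetic and geometric means, $g(z)\geq g(0)^{1-z}g(1)^z$ (with $0^0=1$). Hence, $\prod_\tau g_\tau(h)\geq e^{t\,kl(q\|p^*)}$ whenever $h\in\HH'$ and $\hat R(h)\geq q$. Now \eqref{eq:tail} follows from Lemma \ref{lem:post}.

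To prove \eqref{eq:avg}, let $p(h)$ be the smallest of the numbers $\frac1t,\frac2t,..,1$ that is at least $R(h)$, and let $\phi(h)=t\,kl_+(\hat R(h)\|\psi_\eta(p(h)))$. If $p(h)=j/t$, then $0\leq\phi(h)\leq t\ln(t/j)$. By \eqref{eq:tail}, $\Prob(p(H)=j/t,\ \phi(H)\geq u)\leq e^{-u}$ for all $u>0$. Therefore:
\[
\E[e^{\phi(H)}]=1+\int_0^\infty e^u\,\Prob(\phi(H)\geq u)\,du\leq1+t\sum_{j=1}^t\ln\frac tj\leq t^2,
\]
where the last step uses $t^t/t!\leq e^{t-1}$. By Markov's and Jensen's inequalities, $\E_{\rho(h)}[\phi(h)]\leq2\ln t+L$ with probability at least $1-\delta$. The function $kl_+(q\|p)=\sup_{\lambda\geq0}\{\lambda q-\ln(1-p+pe^\lambda)\}$ is jointly convex and non-increasing in $p$. Since $\E_{\rho(h)}[\psi_\eta(p(h))]\leq\psi_\eta(R(\rho)+\frac1t)$, we obtain \eqref{eq:avg}.

For the last statement take $n$ hypotheses with uniform $\nu$ and let all $X_\tau(h)$ be independent Bernoulli variables with mean $p$. As $n\to\infty$, the posterior mass of the hypotheses with a given trajectory $\xi\in\{0,1\}^t$ converges almost surely to
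\begin{equation}
\prod_{\tau=1}^t\frac{(pe^\eta)^{\xi_\tau}(1-p)^{1-\xi_\tau}}m=\prod_{\tau=1}^t(p^*)^{\xi_\tau}(1-p^*)^{1-\xi_\tau}.
\label{eq:rem}
\end{equation}
So the law of $t\hat R(H)$ converges to the stated binomial law, and $\hat R(\rho)\to p^*$.
\end{proof}

\section{Proof of Theorem \ref{thm:ind} (The Worst Case for Independent Samples)}
\label{sec:ind}

Let $F(r)=\frac\eta4(1-r^2)+x\sqrt{2+2r}$ and let $F^*$ be its maximum over $[0,1]$. Note that $F^*\geq\frac\eta4+x$. We use two technical lemmas, which are proved after the theorem.

\begin{lemma}
\label{lem:diff}
In the regime \eqref{eq:regime}, uniformly over independent samples, $\Delta(\rho)-\Delta(\mu)\leq(1+o(1))F^*$ with probability at least $1-\delta$.
\end{lemma}

For a law $P$ of $(C,\xi)$ as in Section \ref{sec:mart}, define $P^*$ by $P^*(C)=P(C)$ and $P^*(\xi|C)\propto P(\xi|C)e^{\eta\xi}$. A \emph{type class} is the set of all sequences of $t$ pairs with prescribed counts of the four values. There are at most $(t+1)^3$ type classes. The averages $\bar C$ and $\bar\xi$ of the two coordinates are constant on each of them.

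\begin{lemma}
\label{lem:plant}
Let $t\geq2$ and let $\mathcal B$ be a type class with $P^*(\mathcal B)>0$. There is an i.i.d.\ sample with $R(h)=p$ for all $h$, such that with probability at least $P^*(\mathcal B)/(4t)$:
\[
\hat R(\rho)\geq\bar\xi-\frac2t,\qquad KL(\rho\|\mu)\geq\left(1-\frac2t\right)\left(\gamma(\bar\xi-\bar C)-\ln t\right)-\ln2.
\]
\end{lemma}

We also need Kolmogorov's lower exponential bound \citep[Lemma 8.1]{LT91}, in the following form. Let $\bar Y$ be the average of $t$ i.i.d.\ variables in $[-1,1]$, whose law may depend on $t$ and whose variance $v$ stays bounded away from zero. If $z>0$, $z\to0$, and $tz^2\to\infty$, then:
\begin{equation}
\Prob(\bar Y\geq\E\bar Y+z)\geq e^{-(1+o(1))tz^2/(2v)}.
\label{eq:kolm}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:ind}]
The upper bound on $G^{ind}$ follows from \eqref{eq:new}. The upper bound on $K^{ind}$ follows from \eqref{eq:jensen} and Lemma \ref{lem:diff}. For the lower bounds we use the two cases in \eqref{eq:cases}.

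In case (I) fix $\theta\in(0,1)$. Under $P_0^*$ the variable $\xi$ has mean $\frac12+\frac\eta4+O(\eta^2)$ and variance $\frac14+O(\eta)$. Under $P_r$ the conditional variance of $\xi$ given $C$ is $(1-r^2)/4$. So under $P_r^*$ the variable $\xi-C$ has mean $\frac\eta4(1-r^2)+O(\eta^2)$ and variance $\frac{1+r}2+O(\eta)$. Let $r$ maximize $F$. We apply \eqref{eq:kolm} with $z=\theta x$ and with $z=\theta x\sqrt{2+2r}$, respectively:
\[
P_0^*\left(\bar\xi\geq\tfrac12+\tfrac\eta4+\theta x-O(\eta^2)\right)\geq\delta^{\theta^2+o(1)},\qquad P_r^*\left(\bar\xi-\bar C\geq\theta F^*-O(\eta^2)\right)\geq\delta^{\theta^2+o(1)}.
\]
Since $L/\ln t\to\infty$, for large $t$ each of these events contains a type class of probability greater than $4t\delta$. Since $\ln t=o(\gamma\eta)$, Lemma \ref{lem:plant} yields $G^{ind}\geq(\theta-o(1))(\frac\eta4+x)$ and $K^{ind}\geq(\theta-o(1))\gamma F^*$. Now let $\theta\to1$.

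In case (II) both $\frac\eta4+x$ and $F^*$ are asymptotic to $\frac\eta4$. Take the example of \eqref{eq:rem} with $p=\frac12$ and give its hypotheses total weight one. Add one hypothesis with constant reward $\frac12$ and weight $\cosh^t(\eta/2)/t$. The original hypotheses have prior mass at most $t/\cosh^t(\eta/2)$, and their posterior mass tends to $t/(t+1)$ as $n\to\infty$. By \eqref{eq:rem} and the chain rule for the divergence, the almost sure limits satisfy:
\begin{align*}
\Delta(\rho)&=\frac t{t+1}\left(\psi_\eta(\tfrac12)-\tfrac12\right)\sim\frac\eta4,\\
KL(\rho\|\mu)&\geq\frac t{t+1}\left(t\ln\cosh\frac\eta2-\ln t+t\,kl(\psi_\eta(\tfrac12)\|\tfrac12)\right)-\ln2\sim\frac{\gamma\eta}4.
\end{align*}
Taking $n$ large enough for each $t$ completes the proof.
\end{proof}

\subsection{Proofs of Technical Lemmas for Section \ref{sec:ind}}

\begin{proof}[Proof of Lemma \ref{lem:diff}]
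Let $r$ maximize $F$ and put $\lambda=4x/\sqrt{2+2r}$ and $\omega=\eta+\lambda$. Then $\omega\to0$ and $\omega=O(F^*)$. We have $F'(r)=(\lambda-2\eta r)/4$ and $F'(0)>0$, so either $F'(r)=0$, or $r=1$ and $F'(1)\geq0$. In both cases:
\begin{equation}
\lambda-2\eta r=r(\lambda-2\eta r)\geq0.
\label{eq:slack}
\end{equation}

Define the centered variables
\[
Y_\tau(h)=X_\tau(h)-R(h),\qquad S_\tau=\E_{\mu(h)}[Y_\tau(h)],\qquad V_\tau(h)=Y_\tau(h)+rS_\tau.
\]
Since $S_\tau$ does not depend on $h$, we have $\rho(h)\propto\mu(h)\prod_\tau e^{\eta V_\tau(h)}$. Let $\E'$ be the expectation under the measure with density $\prod_\tau\ell_\tau$, where $\ell_\tau=e^{-\lambda(1+r)S_\tau}/\E[e^{-\lambda(1+r)S_\tau}]$. The rounds are still independent under this measure. We apply Lemma \ref{lem:post} under it, with weights $\mu$, $b_\tau(h)=e^{\eta V_\tau(h)}$, $m_\tau(h)=\E'b_\tau(h)$, and $\kappa=\lambda/\eta$.

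We drop $\tau$ and $h$ from the notation. Since $|S|\leq1$ and $|V|\leq2$, the constants in the following Taylor expansions are absolute. From $\E'[V]=-\lambda(1+r)\E[VS]+O(\lambda^2)$ and $\E'[V^2]=\E[V^2]+O(\lambda)$ we obtain:
\begin{align*}
m&=1-\eta\lambda(1+r)\E[VS]+\tfrac12\eta^2\E[V^2]+O(\eta\omega^2),\\
g&=1+\lambda V-\tfrac12\lambda\eta\,(V^2+\E[V^2])+\lambda^2(1+r)\E[VS]+O(\lambda\omega^2),\\
\ln\ell&=-\lambda(1+r)S-\tfrac12\lambda^2(1+r)^2\E[S^2]+O(\lambda^3).
\end{align*}
In particular, $g>0$ for large $t$ and we can take $\HH'=\HH$. Since $V-(1+r)S=Y-S$, it follows that:
\begin{equation}
\frac{\ln(g\ell)}\lambda=Y-S-\left(\frac\lambda2\E[(Y-S)^2]+\eta\,\E[V^2]\right)-\frac\omega2\left(V^2-\E[V^2]\right)+O(\omega^2).
\label{eq:expand}
\end{equation}
The first bracket equals
\begin{equation}
\left(\frac\lambda2+\eta\right)\E[Y^2]+\left(\frac\lambda2+\eta r^2\right)\E[S^2]-(\lambda-2\eta r)\E[YS]\leq\frac{\lambda(1+r)}4+\frac\eta4(1-r^2),
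\label{eq:quad}
\end{equation}
where the inequality uses \eqref{eq:slack} and the fact that $\E[Y^2]$, $\E[S^2]$, and $|\E[YS]|$ are at most $\frac14$.

By Lemma \ref{lem:post}, $\E\,\E_{\rho(h)}[\prod_\tau g_\tau(h)\ell_\tau]\leq1$. By Markov's and Jensen's inequalities, $\E_{\rho(h)}[\sum_\tau\ln(g_\tau(h)\ell_\tau)]\leq\ln\frac2\delta$ with probability at least $1-\frac\delta2$. Substitution of \eqref{eq:expand} and \eqref{eq:quad} yields:
\[
\Delta(\rho)-\Delta(\mu)\leq\frac L{\lambda t}+\frac{\lambda(1+r)}4+\frac\eta4(1-r^2)+\frac{\ln2}{\lambda t}+\frac\omega2\,\Xi+O(\omega^2),
\]
where $\Xi=\E_{\rho(h)}\left[\frac1t\sum_\tau(V_\tau(h)^2-\E[V_\tau(h)^2])\right]$. The first three terms sum to $F^*$ by the choice of $\lambda$. The fourth is $O(t^{-1/2})=o(\eta)$.

It remains to bound $\Xi$. We have $V^2\in[0,4]$. By the change of measure inequality, Hoeffding's lemma, and Markov's inequality, for any fixed $\beta>0$, with probability at least $1-\frac\delta4$:
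\[
\Xi\leq\frac{KL(\rho\|\mu)+\ln\frac4\delta}{\beta t}+2\beta.
\]
By \eqref{eq:old}, with probability at least $1-\frac\delta4$ the numerator is at most a deterministic quantity of order $o(t)$. Letting $\beta\to0$ slowly enough gives $\Xi\leq o(1)$. A union bound over the three events completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:plant}]
The likelihood ratio $P^*/P$ takes a constant value $w$ on $\mathcal B$. Take the coin model with $n=\lceil w/(2t)\rceil$ hypotheses and rewards $X_\tau(h)=\xi_\tau(h)$. Let $W(h)$ be the likelihood ratio of $(C,\xi(h))$. Given $C$, the variables $W(h)$ are independent, have mean one, and are proportional to $e^{\gamma\hat R(h)}$.

Let $\mathcal E_h$ be the event that $(C,\xi(h))\in\mathcal B$ and $\sum_{h'\neq h}W(h')\leq w/t$. Since $n-1\leq w/(2t)$, Markov's inequality gives $\Prob(\mathcal E_h)\geq P(\mathcal B)/2$. The events $\mathcal E_h$ are disjoint, so their union has probability at least $wP(\mathcal B)/(4t)=P^*(\mathcal B)/(4t)$.

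Add $\lfloor e^{\gamma(\bar\xi-\bar C)}/t\rfloor$ hypotheses with rewards $C_\tau$ and let $\nu$ be uniform. On $\mathcal E_h$ we have $\rho(h)\geq1-\frac2t$, whereas $\mu(h)\leq te^{-\gamma(\bar\xi-\bar C)}$. Both claims follow, since $\hat R(\rho)\geq\rho(h)\bar\xi$ and $KL(\rho\|\mu)\geq kl(\rho(h)\|\mu(h))\geq\rho(h)\ln\frac1{\mu(h)}-\ln2$.
\end{proof}

\section{Proof of Theorem \ref{thm:lin} (Proportional Inverse Temperature)}
\label{sec:lin}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
For independent samples, \eqref{eq:avg} with $\delta=1/t$ shows that any attainable $q$ is at most $\psi_\eta(p)$. The example in \eqref{eq:rem} attains this value.

For martingale samples, \eqref{eq:pb} and \eqref{eq:jensen} with $\delta=1/t$ give $kl(\hat R(\rho)\|R(\rho))\leq\eta\Delta(\rho)+o(1)$ with probability tending to one. So any attainable $q$ satisfies $kl(q\|p)\leq\eta(q-p)$. Let $q^*$ be the largest solution. The function $kl(\cdot\|p)$ is strictly convex and has zero derivative at $p$. Hence, $q^*>p$ and the inequality is strict for all $q\in(p,q^*)$. For such $q$ apply Lemma \ref{lem:elim} with independent $C$ and $\xi$ and with $A=t^{2/3}$. Then $k_0=s_0=0$, $\epsilon$ is a positive constant, and $J=O(t^{2/3})$. By \eqref{eq:elim}, $q$ is attainable. A diagonal sequence shows that $q^*$ is attainable as well.
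\end{proof}

\section{Discussion}
\label{sec:disc}

The analysis of the Gibbs posterior by \citet{SLS11} is exact to leading order for martingales. The analysis for i.i.d.\ samples from which it was adapted is not, and Theorems \ref{thm:kl} and \ref{thm:ind} give its sharp form. Lemma 1 of \citet{SLS11} shows that for a single hypothesis independent Bernoulli rewards are the worst case. Our results show that independent rounds are no longer the worst case once the hypotheses compete through a posterior, even if the law of each one is left unchanged.

The examples use very large hypothesis classes. This is unavoidable, since a union bound limits the gap to $\sqrt{(\ln|\HH|+L)/(2t)}$. In particular, they give no lower bound on the regret in bandits with few arms. The exact dependence on $|\HH|$ remains open, as does the worst case for martingales when $\gamma$ and $L$ are both proportional to $t$.

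Lemma \ref{lem:post} applies to any posterior of product form, including a Bayesian posterior under a misspecified model. It needs a lower bound on the likelihoods relative to their means, but no upper bound. It may therefore be of use beyond bounded rewards.

\end{document}
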